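# The Exact Price of Communication in Distributed Sparse Regression under General Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax error, including its constant, of distributed sparse linear regression under a communication budget. The design is isotropic Gaussian, and the total sample size $N$ is of order $s\log(p/s)$. The noise may be heavy-tailed, multimodal or discontinuous. For protocols that use a constant number of rounds and $Np(s/p)^{\gamma}$ bits, the error solves a scalar equation involving the entropy and the Fisher information of the Gaussian-smoothed noise. The lower bound allows arbitrary messages and unlimited computation. When each node sends about $p$ numbers and holds at least $p/s$ observations, a thresholded pseudo-response iteration is exactly optimal, although its error can exceed the pooled error by an arbitrarily large factor. In particular, the lasso threshold $N=2s\log(p/s)$ becomes an information-theoretic barrier. We also obtain the exact communication exponent for support recovery.

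*Key words and phrases:* Communication complexity, distributed estimation, efficiency, heavy-tailed noise, minimax error, support recovery.

## 1. Introduction

Three demands are commonly made of a high-dimensional regression method. It should run on data stored at many nodes, it should remain efficient when the noise is far from normal, and it should be as accurate as an analysis of the pooled data. We study whether these demands can be met together in the model
$$Y=\mathbf x^{\mathrm T}\boldsymbol\beta+\varepsilon,\tag{1.1}$$
where $\boldsymbol\beta\in\mathbb R^p$ has at most $s$ nonzero entries and $\varepsilon$ is independent of $\mathbf x$. Each of $m$ nodes holds $n$ of the $N=mn$ independent observations.

A successful approach is to exchange gradients. Wang et al. (2017) and Jordan et al. (2019) developed it for smooth losses. Chen et al. (2020) handled the quantile loss through a pseudo response. Chen et al. (2023) extended this device to composite quantile regression, in order to protect efficiency under general noise. See also Tan et al. (2022) and Chang et al. (2026). Such results match the pooled rate up to a constant factor, and they rely on a single node having enough data to estimate $\boldsymbol\beta$. They do not tell us how much efficiency the communication constraint itself destroys, or whether other messages would do better than gradients.

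We answer both questions in the critical regime $s\log(p/s)/N\to\kappa\in(0,\infty)$, where the nodes must cooperate to learn the signal. Let $G(v)$ be the increase in the entropy of $\varepsilon$ when independent $\mathcal N(0,v)$ noise is added to it. For a budget of $Np(s/p)^\gamma$ bits with $0<\gamma\le1$, we show that the minimax squared error is the last point at which
$$\Psi_\gamma(V)=\min_{0\le v\le V}\Big\{G(V)-G(v)+\frac{v\,G'(V)}{\gamma}\Big\}\tag{1.2}$$
crosses the level $\kappa$. As $\gamma\downarrow0$, this function increases to the mutual information $G(V)$. At $\gamma=1$, it equals $VG'(V)$, a Fisher information. The usual budget of about $p$ numbers per node corresponds to $\gamma=\min\{1,\log n/\log(p/s)\}$.

The main contribution is the lower bound. On the least favorable signals, it shows that all further messages about the weak coefficients add negligible information to one gradient.

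Section 2 describes the protocols and our algorithm. Section 3 states the theoretical results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Supplementary Material below.

We write $L=\log(p/s)$ and $H=sL$. The symbols $|\cdot|_2$, $|\cdot|_0$ and $\|\cdot\|_F$ denote the Euclidean norm, the number of nonzero entries and the Frobenius norm. The vector $\mathbf w_U$ equals $\mathbf w$ on $U$ and zero elsewhere. Differential entropy, mutual information and Kullback–Leibler divergence are $h$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$. Positive constants $C,c$ do not depend on $N$.

## 2. Distributed Sparse Regression under a Budget

### 2.1 Protocols and the smoothed score

A *protocol* runs for $R$ rounds. In each round, every node broadcasts a message of prescribed length. The message is an arbitrary function of the node's data, all earlier messages and independent randomness. The total length is at most $B$ bits. The output may depend on all messages and on the data of the first node.

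Let $f$ be the density of $\varepsilon$, and let $f_v$ be that of $\varepsilon+v^{1/2}Z$, where $Z\sim\mathcal N(0,1)$ is independent of $\varepsilon$. Define
$$\psi_v=-f_v'/f_v,\qquad \mathcal I(v)=\int\psi_v^2f_v,\qquad G(v)=h(f_v)-h(f)=I(Z;\varepsilon+v^{1/2}Z).$$
De Bruijn's identity gives $G'=\mathcal I/2$ on $(0,\infty)$. It needs no second moment when $h(f_v)$ is finite (Wu and Verdú, 2012). Since $\mathcal I$ is nonincreasing, $G$ is concave. Lower semicontinuity of mutual information gives $G(1)\le\lim_{v\downarrow0}\{G(1+v)-G(v)\}$, so $G$ is continuous at zero. We also use $E(Z\mid\varepsilon+v^{1/2}Z=y)=v^{1/2}\psi_v(y)$, which implies $v\,\mathcal I(v)\le1$.

### 2.2 Distributed estimation

Suppose $\mathbf x\sim\mathcal N(0,\mathbf I_p)$, and let $\mathbf b$ have squared error $V$. The residual $r=Y-\mathbf x^{\mathrm T}\mathbf b$ then has density $f_V$. We use the pseudo response $\mathbf x^{\mathrm T}\mathbf b+\psi_V(r)/\mathcal I(V)$. This is the construction of Chen et al. (2023), with the composite quantile score replaced by the smoothed score used in message passing (Rangan, 2011).

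When the budget permits, the resulting gradient serves to screen covariates, as in Fan and Lv (2008). The surviving columns are transmitted and fitted by a description-length criterion (Barron and Cover, 1991). Let $\mathbb L$ be the lattice $(Ls^{1/2})^{-1}\mathbb Z^p$.

**Algorithm 1.** The inputs are $f$, $s$, $\gamma$, a bound $\rho\ge|\boldsymbol\beta|_2$, a target error $t$, and small constants $\eta,\delta>0$. Each node adds independent $\mathcal N(0,\delta)$ noise to its responses, and $f$ is updated accordingly. Fix $\omega\ne0$ with $Ee^{\mathrm i\omega\varepsilon}\neq0$, set $\mathbf b=0$, and repeat the following steps a bounded number of times.

1. The nodes send their sums of $e^{\mathrm i\omega r_i}$. Solve $|N^{-1}\sum_ie^{\mathrm i\omega r_i}|=|Ee^{\mathrm i\omega\varepsilon}|e^{-\widehat V\omega^2/2}$, and round $\widehat V$ to the grid $\mathbb G=N^{-1}\mathbb Z\cap[0,2\rho^2]$. If $\widehat V\le t^2-\eta$, output $\mathbf b$.
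2. The nodes send their contributions to $\boldsymbol\xi=\{N\mathcal I(\widehat V)\}^{-1}\sum_i\mathbf x_i\psi_{\widehat V}(r_i)$. Set
$$U=\{j:|\xi_j|>\lambda\},\qquad\lambda^2=2(1+\eta)\gamma L/\{N\mathcal I(\widehat V)\}.$$
3. If $\gamma=1$, let $\widehat{\mathbf w}$ be $\boldsymbol\xi_U$ rounded to $\mathbb L$.
4. If $\gamma<1$, abort when $|U|>2pe^{-(1+\eta/2)\gamma L}$. Otherwise, the nodes send their residuals and the columns in $U$. Obtain $\widehat{\mathbf w}$ by maximizing
$$\sum_i\log f_v(r_i-\mathbf x_i^{\mathrm T}\mathbf w)-(1+\eta)L|\mathbf w|_0$$
over $v\in\mathbb G$ and $\mathbf w\in\mathbb L$ supported in $U$, with $|\mathbf w|_0\le2s$ and $|\mathbf w|_2\le2\rho$.
5. Replace $\mathbf b$ by $\mathbf b+\widehat{\mathbf w}$.

## 3. Theoretical Results

Fix $\rho>0$ and let $\Theta=\{\boldsymbol\beta:|\boldsymbol\beta|_0\le s,\ |\boldsymbol\beta|_2\le\rho\}$. We impose three conditions.

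(C1) The covariates satisfy $\mathbf x\sim\mathcal N(0,\mathbf I_p)$. As $N\to\infty$, we have $m\to\infty$, $s\to\infty$, $L/\log\log p\to\infty$ and $H/N\to\kappa\in(0,\infty)$.

(C2) The noise density $f$ is fixed and known, $h(f)$ is finite, and $E|\varepsilon|^\nu<\infty$ for some $\nu>0$.

(C3) The budget satisfies $B\ge mp\log^2p$ and $\min\{1,\log(Np/B)/L\}\to\gamma\in(0,1]$.

Condition (C2) covers the normal, Student, Cauchy, uniform and exponential laws, and their finite mixtures. Condition (C3) lets every node send a gradient, but does not let the nodes pool their data.

Define
$$t_\gamma^2=\sup\{V\in(0,\rho^2]:\Psi_\gamma(V)<\kappa\},\qquad\bar t_\gamma^{\,2}=\sup\{V\in(0,\rho^2]:\Psi_\gamma(V)\le\kappa\}.$$
As a function of $\kappa$, $t_\gamma$ is nondecreasing and $t_\gamma(\kappa)\le\bar t_\gamma(\kappa)\le t_\gamma(\kappa+)$. The two values therefore agree for all but countably many $\kappa$.

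**Theorem 1.** *Under Conditions (C1)–(C3), for every $t<t_\gamma$ and every fixed $R$,*
$$\inf_{\widehat{\boldsymbol\beta}}\ \sup_{\boldsymbol\beta\in\Theta}\ \mathrm{pr}\big(|\widehat{\boldsymbol\beta}-\boldsymbol\beta|_2>t\big)\to1,$$
*where the infimum is over all protocols with $R$ rounds and $B$ bits.*

**Theorem 2.** *Under Conditions (C1)–(C3), for every $t>\bar t_\gamma$ there are a fixed $R$ and protocols with $R$ rounds and $B$ bits such that*
$$\sup_{\boldsymbol\beta\in\Theta}\ \mathrm{pr}\big(|\widehat{\boldsymbol\beta}-\boldsymbol\beta|_2>t\big)\to0.$$
*For $t<\rho$, Algorithm 1 with sufficiently small $\eta$ and $\delta$ is such a protocol.*

When $\gamma=1$, Algorithm 1 uses only gradients and thresholding. In that case, no other messages and no amount of computation can improve its limiting worst-case error in a fixed number of rounds.

The minimum in (1.2) describes the least favorable signal, which has two magnitudes. Coefficients of total energy $v$ are too weak to survive any affordable screening. They use a fraction $vG'(V)/(\gamma\kappa)$ of the sparsity. The other coefficients are too numerous to be located even from their raw columns. They use a fraction $\{G(V)-G(v)\}/\kappa$.

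We next consider support recovery. Let $\Theta_V$ consist of the vectors with exactly $s$ nonzero entries, all of magnitude $(V/s)^{1/2}$, and write $S=\operatorname{supp}(\boldsymbol\beta)$.

**Theorem 3.** *Assume Conditions (C1)–(C3), and consider protocols that output a set $\widehat S$ of size $s$.*

*(a) If $VG'(V)<\gamma\kappa$, there is a prior on $\Theta_V$ under which $|\widehat S\cap S|=o_p(s)$ for every sequence of protocols with a fixed number of rounds.*

*(b) If $VG'(V)>\gamma\kappa$ and $G(V)>\kappa$, a three-round protocol achieves $|\widehat S\cap S|=s-o_p(s)$, uniformly over $\Theta_V$.*

Thus, within the range of budgets in (C3), if $VG'(V)<\kappa<G(V)$, then recovering almost all of the support costs
$$Np\,(s/p)^{VG'(V)/\kappa+o(1)}\ \text{ bits.}$$
With a budget of smaller exponent, not even a positive fraction is recovered.

Several lines of work are related to these results. For pooled data with normal noise, Su and Candès (2016) and Guo et al. (2024) found the minimax constant when $\kappa=0$, and Verzelen (2012) found the order of the risk beyond that regime. For signals of equal magnitude, the pooled threshold $G(V)=\kappa$ appears, under various assumptions, in Scarlett and Cevher (2017), Reeves et al. (2019) and Luneau et al. (2020). Our treatment of the stronger coefficients follows the information-density approach of Scarlett and Cevher.

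The communication lower bounds of Zhang et al. (2013) and Braverman et al. (2016) determine orders, and concern budgets of at most about $p$ numbers per node. Dagan and Shamir (2018) go beyond that range for detecting pairwise correlations. To our knowledge, no earlier result gives the exact regression error under a budget that already permits gradients.

Evidence for computational barriers in sparse regression comes from overlap gaps (Gamarnik and Zadik, 2022), first-order methods (Celentano et al., 2020) and low-degree polynomials (Bandeira et al., 2022). Theorem 1 places no restriction on computation. Its proof uses many independent draws from a sender's posterior. This idea is related to the pinning lemma of Montanari (2008), and posterior replicas also appear in recent memory lower bounds for noiseless regression (OpenAI, 2026).

## 4. Examples

### 4.1 Comparison with pooled data

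Let $V_0=G^{-1}(\kappa)$ and suppose $V_0<\rho^2$. As $\gamma\downarrow0$, $\Psi_\gamma$ increases to $G$, uniformly on compact subsets of $(0,\infty)$. By Theorem 2, pooled data therefore permit any squared error above $V_0$.

If $\mathcal I(V_0)<\gamma\,\mathcal I(0+)$, the expression in braces in (1.2) is decreasing at $v=0$. Hence $\Psi_\gamma(V_0)<\kappa$ and $t_\gamma^2>V_0$. For noise with infinite Fisher information, such as uniform or exponential noise, every $\gamma>0$ thus causes a loss.

Taking $v=\gamma V$ and using $G'(v)\le1/(2v)$ gives $\Psi_\gamma\le\{1+\log(1/\gamma)\}/2$ for every noise law. If $2\kappa>1+\log(1/\gamma)$, then $t_\gamma=\rho$, and no protocol improves on the zero estimate in the worst case. The pooled bound $V_0$ does not depend on $\rho$, so the loss can be arbitrarily large.

### 4.2 Normal noise

For $\varepsilon\sim\mathcal N(0,\sigma^2)$, we have $G(v)=\frac12\log(1+v/\sigma^2)$. The minimax squared error is the smaller of $\rho^2$ and
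$$\sigma^2\times\begin{cases}e^{2\kappa}-1,&2\kappa\le\log(1/\gamma),\\[2pt]\big[\gamma\{1+\log(1/\gamma)-2\kappa\}\big]^{-1}-1,&\log(1/\gamma)<2\kappa<1+\log(1/\gamma),\\[2pt]\infty,&2\kappa\ge1+\log(1/\gamma).\end{cases}$$
At $\gamma=1$, this is $2\kappa\sigma^2/(1-2\kappa)$ for $\kappa<1/2$. It is the sparse limit of the noise sensitivity of the lasso (Donoho et al., 2011), and it diverges at $N=2s\log(p/s)$.

## 5. Conclusion

We have found the exact trade-off between communication and accuracy for sparse regression in the critical regime. It identifies when gradients are optimal and how much is lost relative to pooled data.

The lower bound concerns a fixed number of rounds, and it remains open whether it holds for unlimited rounds. The upper bound uses the noise density and an isotropic Gaussian design, and for $\gamma<1$ it involves an exhaustive search. Adaptation to the noise and extensions to other designs are natural next questions.

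## Supplementary Material

Throughout, $N\asymp H$ and $s=o(N)$. We repeatedly use the entropy inequality
$$E_\pi\phi\le\mathrm{KL}(\pi\|\pi_0)+\log E_{\pi_0}e^\phi.\tag{S1}$$

### S1. Proof of Theorem 1

#### S1.1 The prior and a reference law

Choose $V\in(t^2,\rho^2]$ with $\Psi_\gamma(V)<\kappa$. By continuity, there are $v\in(0,V)$ and $\alpha\in(0,1)$ such that
$$G(V)-G(v)<\alpha\kappa,\qquad a:=\frac{vG'(V)}{(1-\alpha)\kappa}<\gamma.\tag{S2}$$
Fix $a<\gamma_0<\gamma_1<\gamma$. Put $d=\lfloor p/s\rfloor$, $d_*=d^{1-\gamma_0}$ and $M=\lceil sd^{1-\gamma_1}\rceil$. By (C3), $B/M=o(N)$.

Take $s$ disjoint blocks of $d$ coordinates. Call $s_1=\lfloor\alpha s\rfloor$ of them *heavy* and the other $s_0$ *light*. Choose independent uniform positions $J_\ell$, one in each block, and let $\theta=(J_\ell)$. The coefficient at $J_\ell$ is $\{(V-v)/s_1\}^{1/2}$ in a heavy block and $(v/s_0)^{1/2}$ in a light block. Thus $\boldsymbol\beta=\boldsymbol\beta^h+v^{1/2}\mathbf u$, where $\mathbf u$ is a unit vector on the light blocks.

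We bound a Bayes probability, so we may fix the protocol's randomness and the unused columns. Let $\mathbf X$ be the light part of the design, and put
$$\mathbf z=\mathbf X\mathbf u,\qquad\mu_i=E(z_i\mid Y_i)=v^{1/2}\psi_V(Y_i).$$
Then $E\mu_i^2=2vG'(V)$.

Let $\mathcal C$ consist of $\theta$, the response vector $\mathbf y$ and all heavy columns. Under the true law $P$, the $z_i$ are independent given $\mathcal C$, with
$$E\,\mathrm{KL}\{P_{z_i\mid\mathcal C}\,\|\,\mathcal N(0,1)\}=G(v).\tag{S3}$$
Moreover, $\mathbf X=\mathbf z\mathbf u^{\mathrm T}+\boldsymbol\Xi(\mathbf I-\mathbf u\mathbf u^{\mathrm T})$, where $\boldsymbol\Xi$ is an independent standard Gaussian matrix. Define a reference law $Q$ under which $\mathcal C$ has the same distribution but
$$\mathbf X=\boldsymbol\mu\mathbf u^{\mathrm T}+\boldsymbol\Xi.$$

Divide the nodes into $\lfloor m^{1/2}\rfloor$ nearly equal *cells*. In cell $c$, put $\mathbf e_c=\boldsymbol\mu_c/|\boldsymbol\mu_c|_2$, which is defined almost surely. Complete $\mathbf e_c$ to an orthonormal basis that depends only on the responses in the cell. In this basis, $\mathbf X_c$ consists of the gradient $\mathbf X_c^{\mathrm T}\mathbf e_c$ and a remainder $\mathbf X_c^\perp$ with one row fewer than $\mathbf X_c$.

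Reveal to every node the collection $\mathcal K_0$ of all responses, heavy columns and cell gradients. Under $Q$, the remainders are standard Gaussian and independent of $(\theta,\mathcal K_0)$. The $Q$-posterior $\pi_0$ of $\theta$ given all data therefore depends only on $\mathcal K_0$. It is the product of the posterior of the heavy positions, given $\mathbf y$ and the heavy columns, and the following laws on the light blocks:
$$\pi_{0\ell}(j)\propto e^{g_j},\qquad g_j=s_0^{-1/2}\sum_i\mu_iX_{ij}.$$
Expectations below are under $P$ unless indicated otherwise.

**Lemma 1.** *Let $\mathcal O$ be any observation that determines $\mathcal K_0$. Let $\pi$ be the $P$-posterior of $\theta$ given $\mathcal O$, and let $\Delta=E\,\mathrm{KL}(\pi\|\pi_0)$.*

*(a) Any randomized guess based on $\mathcal O$ agrees with $\theta$ in at most $C\Delta/L+o(s)$ blocks on average.*

*(b) Order the light blocks, and let $\mathcal T$ be the set of those for which the $\pi$-probability of $J_\ell$, given the preceding light positions, exceeds $1/d_*$. Then $E|\mathcal T|\le C\Delta/L+o(s)$.*

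*Proof.* Consider a light block. The variable $g_{J_\ell}$ has mean $NE\mu_i^2/s_0=(2a+o(1))L$ and variance $O(L)$. Given $\mathbf y$, the other $g_j$ are independent centered normals with variance $(2a+o_p(1))L$. Since $a<1$, the number of them exceeding $2aL$ is $d^{1-a+o_p(1)}$. As $\pi_{0\ell}\le1$, it follows that
$$E\{\log\pi_{0\ell}(J_\ell)+(1-a)L\}_+=o(L).\tag{S4}$$

For a set $T$ of heavy blocks, let $\boldsymbol\beta_T$ be the corresponding part of $\boldsymbol\beta$, and put
$$\Lambda_T=\prod_i\frac{f_{V-|\boldsymbol\beta_T|_2^2}(Y_i-\mathbf x_i^{\mathrm T}\boldsymbol\beta_T)}{f_V(Y_i)}.$$
Comparing normal densities bounds each factor by $(V/v)^{1/2}e^{Z^2/2}$, where $Z=\mathbf x_i^{\mathrm T}\boldsymbol\beta_T/|\boldsymbol\beta_T|_2$. Its reciprocal has mean one. The logarithms of the factors are thus uniformly subexponential, and Bernstein's inequality gives
$$E\max_T|\log\Lambda_T-E\log\Lambda_T|=O\{(Ns)^{1/2}\}=o(H).$$
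By concavity and (S2),
$$E\log\Lambda_T=N\{G(V)-G(V-|\boldsymbol\beta_T|_2^2)\}\le(1-c)|T|L.$$

Let $\bar\Lambda$ be the prior average of the full heavy likelihood ratio, so that $E\log\bar\Lambda\ge0$. Condition on $\theta$, $\mathbf y$ and the true heavy columns. A candidate that agrees with $\theta$ exactly on $T'$ has a likelihood ratio with conditional mean $\Lambda_{T'}$. Hence $\bar\Lambda\pi_0(\theta_T)$ has conditional mean at most $2^s\max_{T'\supseteq T}d^{-|T'|}\Lambda_{T'}$. Divide by this maximum, sum over $T$, and apply Jensen's inequality to the logarithm. This gives
$$E\max_T\Big[\log\pi_0(\theta_T)-\max_{T'\supseteq T}\log(d^{-|T'|}\Lambda_{T'})\Big]\le s\log4.$$
Combining these bounds with (S4), we obtain, for $T$ ranging over all sets of blocks,
$$E\max_T\{\log\pi_0(\theta_T)+c|T|L\}=o(H).\tag{S5}$$

For (a), fix the guess and let $T(\theta)$ be its agreement set with $\theta$. The function $\phi=-\log\pi_0(\theta_{T(\theta)})$ satisfies $E_{\pi_0}e^\phi\le2^s$. Now apply (S1) and (S5).

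For (b), take $\phi=-\sum_{\ell\in\mathcal T}\log\{d_*\pi_{0\ell}(J_\ell)\}$. Given the preceding positions, at most $d_*$ values of $J_\ell$ put $\ell$ in $\mathcal T$. Successive conditioning gives $E_{\pi_0}e^\phi\le2^s$. By (S1) and (S4), $(\gamma_0-a)L\,E|\mathcal T|\le\Delta+o(H)$. ∎

#### S1.2 The divergence of the transcript

Let $\Pi_\tau$ be the transcript after $\tau$ rounds. Let $D_\tau$ be the divergence of the $P$-law of $(\theta,\mathcal K_0,\Pi_\tau)$ from its $Q$-law. We prove by induction that $D_\tau=o(N)$.

**Lemma 2.** $D_0=o(N)$.

*Proof.* Cell $c$ contributes the expected divergence of $\mathbf e_c^{\mathrm T}\mathbf z_c$, given $\mathcal C$, from $\mathcal N(|\boldsymbol\mu_c|_2,1)$. For independent variables and a unit vector $\mathbf e$, the entropy power inequality states that $h(\sum e_iz_i)\ge\sum e_i^2h(z_i)$ (Dembo et al., 1991). Put $\mu_i'=E(z_i\mid\mathcal C)$. Separating the mean bounds the contribution by
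$$E\sum_{i\in c}e_{ci}^2\Big[\mathrm{KL}\{P_{z_i\mid\mathcal C}\|\mathcal N(0,1)\}+\tfrac12\operatorname{var}(\mu_i'\mid Y_i)\Big].$$
The brackets are identically distributed and integrable, by (S3). Their expected maximum is of smaller order than the cell size, because the cell size tends to infinity. Summing over the cells proves the claim. ∎

Fix an integer $K$. Merge the cells into $K$ *groups*, with $N_k=(1+o(1))N/K$ rows in group $k$. Let $\mathbf X_k^\perp$ stack the remainders of that group. Given $(\theta,\mathcal K_0)$, these matrices are independent under both laws.

Given $\mathcal K_0$, the data that produce a transcript $\Pi_\tau$ form a product set $\prod_kA_{\tau k}$. Here $A_{\tau k}$ is determined by $\mathcal K_0$, $\Pi_{\tau-1}$ and the messages of group $k$ in round $\tau$. Consequently,
$$D_\tau=D_0+\sum_kD_{\tau k},\qquad D_{\tau k}=E\log\frac{P(A_{\tau k}\mid\theta,\mathcal K_0)}{Q(A_{\tau k})}.\tag{S6}$$
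Each $D_{\tau k}$ is nonnegative, since it is a sum of conditional divergences of the group's messages.

Fix a group and write $\mathbf X^\perp=\mathbf X_k^\perp$. Before round $\tau$, it knows $\mathcal O=(\mathcal K_0,\Pi_{\tau-1},\mathbf X^\perp)$. Let $\pi$ be its posterior. The likelihood ratio of $(\theta,\mathcal O)$ is that of $(\theta,\mathcal K_0,\Pi_{\tau-1})$, with the $k$th factor replaced by the likelihood ratio of $\mathbf X^\perp$. By (S3) and (S6),
$$E\,\mathrm{KL}(\pi\|\pi_0)\le D_{\tau-1}+N_kG(v),\qquad I(\theta;\Pi_{\tau-1}\mid\mathcal K_0,\mathbf X^\perp)\le D_{\tau-1}.\tag{S7}$$

The next lemma shows that the group cannot predict its own part $\mathbf z_k$ of $\mathbf z$ beyond $\boldsymbol\mu_k$.

**Lemma 3.** *Suppose $D_{\tau-1}=o(N)$. There are numbers $\epsilon_K$, tending to zero as $K\to\infty$, such that every $\mathcal O$-measurable orthogonal projection $\mathbf P$ of rank at most $s$ satisfies*
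$$E|\mathbf P(\mathbf z_k-\boldsymbol\mu_k)|_2^2\le\{\epsilon_K+o(1)\}N_k.$$

*Proof.* Given $\eta>0$, choose a finite-valued quantization $\hat z_i$ of $z_i$ with $E(z_i-\hat z_i)^2\le\eta$ and $|\hat z_i|\le A$. For the rows of the group, set $\zeta_i=\hat z_i-E(\hat z_i\mid Y_i)$. Then $E|\mathbf z_k-\boldsymbol\mu_k-\boldsymbol\zeta|_2^2\le\eta N_k$.

Given $\mathbf y$, the $\zeta_i$ are independent, centered and $A^2$-sub-Gaussian. For a fixed projection of rank at most $s$, this gives $E[\exp\{|\mathbf P\boldsymbol\zeta|_2^2/(4A^2)\}\mid\mathbf y]\le2^{s/2}$. By (S1),
$$E|\mathbf P\boldsymbol\zeta|_2^2\le4A^2\{s+I(\hat{\mathbf z};\mathcal O\mid\mathbf y)\}.\tag{S8}$$

Let $\mathcal O_i$ contain the group's observations other than the $i$th, the preceding quantized values, and the part of $\mathcal K_0$ that comes from the other groups. Given $\theta$, it is independent of observation $i$. The vector $\hat{\mathbf z}$ is a function of $(\theta,\mathcal K_0,\mathbf X^\perp)$. Thus (S7) and the chain rule yield
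$$I(\hat{\mathbf z};\mathcal O\mid\mathbf y)\le o(N)+\sum_iI(\hat z_i;\mathbf x_i,\mathcal O_i\mid Y_i).\tag{S9}$$

The observation $(\mathcal O,\hat{\mathbf z})$ determines $\mathcal O_i$. For it, $\Delta\le C_\eta N/K+o(N)$ in Lemma 1. Hence two independent posterior draws given $\mathcal O_i$ agree, on average, in a fraction at most $C_\eta/K+o(1)$ of the blocks.

Let $k_\theta$ be the density of $(\hat z_i,Y_i)$ given $(\mathbf x_i,\theta)$, regarded as a unit vector in $L^1$. It is a fixed function of $(\mathbf x_i^{\mathrm T}\mathbf u,\mathbf x_i^{\mathrm T}\boldsymbol\beta^h)$. Let $\bar k$ be the marginal density. For independent posterior draws $\theta_1,\dots,\theta_l$ given $\mathcal O_i$, convexity gives
$$E\big\|E(k_\theta\mid\mathbf x_i,\mathcal O_i)-\bar k\big\|_1\le E\Big\|l^{-1}\sum_{q\le l}k_{\theta_q}-\bar k\Big\|_1.$$
Given the draws, the $2l$ projections of $\mathbf x_i$ are jointly normal. Their correlations tend to zero in probability as $N\to\infty$ and then $K\to\infty$. Their law therefore approaches that of independent normals in total variation. For independent projections, the right side tends to zero as $l\to\infty$, by the law of large numbers in $L^1$.

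The pair $(\hat z_i,Y_i)$ thus becomes independent of $(\mathbf x_i,\mathcal O_i)$ in total variation, uniformly in $i$. The conditional entropy of a variable on a fixed finite alphabet is uniformly continuous in total variation. Each summand in (S9) therefore vanishes in the same limit. Apply (S8) and let $\eta\downarrow0$. ∎

**Lemma 4.** *If $D_{\tau-1}=o(N)$, then $D_\tau=o(N)$.*

*Proof.* Fix a group, and let $n_k\le N_k$ be the number of rows of $\mathbf X^\perp$. Let $\mathcal K$ consist of $\mathcal K_0$, $\Pi_{\tau-1}$ and the group's new messages. Then $(\mathcal K,\mathbf X^\perp)$ is equivalent to $\mathcal O$. Write $A=A_{\tau k}$.

For a fixed $\delta\in(0,1)$, define $\mathbf w=\mathbf X^\perp\mathbf u+\delta\mathbf g$, where $\mathbf g$ is an independent standard normal vector. Put
$$\Phi=\frac{n_k}2\{\log(1+\delta^{-2})-1\}+\frac{E|\mathbf w|_2^2}{2(1+\delta^2)}.$$

*Step 1: the information that the messages leave behind.* We claim that
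$$D_{\tau k}\le N_kG(v\delta^2)+\Phi-I(\theta,\mathbf w;\mathbf X^\perp\mid\mathcal K).\tag{S10}$$
Given $(\theta,\mathbf w,\mathcal K_0)$, further conditioning on $\mathcal K$ restricts the law of $\mathbf X^\perp$ to $A$. Comparison with $Q(\cdot\mid A)$ gives
$$I(\theta,\mathbf w;\mathbf X^\perp\mid\mathcal K)\le E\log\frac{P(\mathbf X^\perp\mid\theta,\mathbf w,\mathcal K_0)}{Q(\mathbf X^\perp)}-E\log\frac{P(A\mid\theta,\mathbf w,\mathcal K_0)}{Q(A)}.$$
The last expectation equals $D_{\tau k}+I(\mathbf w;\mathcal K\mid\theta,\mathcal K_0)$, so it is at least $D_{\tau k}$. By Bayes' formula, the first expectation equals
$$\Phi+E\,\mathrm{KL}(P_{\mathbf X^\perp\mathbf u\mid\theta,\mathcal K_0}\|Q_{\mathbf X^\perp\mathbf u})-E\,\mathrm{KL}(P_{\mathbf w\mid\theta,\mathcal K_0}\|Q_{\mathbf w}).$$

To both divergences, add the expected divergence of the group's vector $(\mathbf e_c^{\mathrm T}\mathbf z_c)_c$, given $\mathcal C$, from a standard normal vector. By the chain rule, the first becomes $N_kG(v)$. By data processing, the second becomes at least
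$$N_kI(z_1+\delta Z;v^{1/2}z_1+\varepsilon)\ge N_k\{G(v)-G(v\delta^2)\}.$$
This proves (S10). It remains to show that the mutual information in (S10) is nearly $\Phi$.

*Step 2: the sender's posterior is spread out.* Let $\mathcal T$ be as in Lemma 1(b), and obtain $\bar{\mathbf u}$ from $\mathbf u$ by deleting the blocks in $\mathcal T$. By (S7),
$$E|\mathcal T|/s_0\le C/K+o(1).\tag{S11}$$

Given $\mathcal O$, reveal the light positions in order, and write $\bar{\mathbf u}$ as a martingale plus its compensator. In each block, every retained position has conditional probability at most $1/d_*$. The blocks are disjoint. Hence the martingale has covariance at most $\mathbf I/(s_0d_*)$, and the compensator has squared norm at most $1/d_*$. It follows that
$$\mathbf S:=E(\bar{\mathbf u}\bar{\mathbf u}^{\mathrm T}\mid\mathcal O)\preceq2\mathbf I/(s_0d_*)+2\mathbf S',\qquad\mathbf S'\succeq0,\quad\operatorname{tr}\mathbf S'\le1/d_*.$$

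Split $\bar{\mathbf u}=\mathbf u^++\mathbf u^-$, where $\mathbf u^+$ is the projection onto the eigenvectors of $\mathbf S$ with eigenvalues above $4/(s_0d_*)$. Taking the trace on that eigenspace shows that $E(|\mathbf u^+|_2^2\mid\mathcal O)\le4/d_*$, and that its dimension is at most $s_0$. The second moment matrix of $\mathbf u^-$ is at most $(\chi/M)\mathbf I$, where $\chi=4M/(s_0d_*)\to0$.

*Step 3: replicas.* Let $W=(\theta,\mathbf w,\mathcal T)$, and draw $W_1,\dots,W_M$ independently from its law given $\mathcal O$. Since $\mathcal T$ takes at most $2^s$ values, conditional independence gives
$$I(\theta,\mathbf w;\mathbf X^\perp\mid\mathcal K)+s\ge M^{-1}I(W_1,\dots,W_M;\mathbf X^\perp\mid\mathcal K).$$
Let $\widetilde Q$ be the posterior of a standard Gaussian matrix, when $\mathbf w_q$ is treated as an observation of its product with $\bar{\mathbf u}_q$ in $\mathcal N(0,\delta^2\mathbf I)$ noise. Nonnegativity of divergence yields
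$$I(W_1,\dots,W_M;\mathbf X^\perp\mid\mathcal K)\ge E\log\frac{\widetilde Q(\mathbf X^\perp)}{Q(\mathbf X^\perp)}-E\,\mathrm{KL}(P_{\mathbf X^\perp\mid\mathcal K}\|Q_{\mathbf X^\perp}).$$
The last term is at most $B+N_kG(v)=o(MN)$. This is the only use of the budget.

Let $\boldsymbol\Gamma$ be the Gram matrix of the $\bar{\mathbf u}_q$, and let $\mathbf W$ have columns $\mathbf w_q$. Gaussian integration gives
$$2\log\frac{\widetilde Q}{Q}=-\delta^{-2}\sum_q|\mathbf w_q-\mathbf X^\perp\bar{\mathbf u}_q|_2^2+n_k\log\det(\mathbf I+\delta^{-2}\boldsymbol\Gamma)+\operatorname{tr}\{\mathbf W(\delta^2\mathbf I+\boldsymbol\Gamma)^{-1}\mathbf W^{\mathrm T}\}.\tag{S12}$$

*Step 4: the three terms of (S12).* Each pair $(W_q,\mathcal O)$ has the law of $(W,\mathcal O)$. The group's true light columns form an $N_k\times s_0$ standard Gaussian matrix, whose operator norm has fourth moment $O(N_k^2)$. By the Cauchy–Schwarz inequality,
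$$E|\mathbf w-\mathbf X^\perp\bar{\mathbf u}|_2^2=\delta^2n_k+E|\mathbf X^\perp(\mathbf u-\bar{\mathbf u})|_2^2\le\delta^2n_k+CN_k(E|\mathcal T|/s_0)^{1/2}.$$

For the second term, let $\boldsymbol\Gamma^-\preceq\boldsymbol\Gamma$ be the Gram matrix of the $\mathbf u_q^-$. Step 2 gives
$$M^{-1}E\|\boldsymbol\Gamma^--\mathbf I\|_F^2\le E|\mathcal T|/s_0+4/d_*+\chi.$$
The function $\log(1+x/\delta^2)$ is $\delta^{-2}$-Lipschitz on $[0,\infty)$. With (S11), this gives
$$M^{-1}E\log\det(\mathbf I+\delta^{-2}\boldsymbol\Gamma)\ge\log(1+\delta^{-2})-C\delta^{-2}K^{-1/2}-o(1).$$

For the third term, condition on $\mathcal O$. Let $\mathbf r$ be the residual from the population least squares regression of $\mathbf w$ on $\mathbf u^+$, without an intercept. Then
$$E\,\mathbf w^{\mathrm T}\mathbf r=E|\mathbf r|_2^2,\qquad\|E\,\mathbf r\bar{\mathbf u}^{\mathrm T}\|_F^2=\|E\,\mathbf r(\mathbf u^-)^{\mathrm T}\|_F^2\le(\chi/M)E|\mathbf r|_2^2.$$
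Completing the square shows that, for any scalar $c$, the trace in (S12) is at least
$$2c\sum_q\mathbf w_q^{\mathrm T}\mathbf r_q-c^2\delta^2\sum_q|\mathbf r_q|_2^2-c^2\Big\|\sum_q\mathbf r_q\bar{\mathbf u}_q^{\mathrm T}\Big\|_F^2.$$
With $c=(1+\delta^2+\chi)^{-1}$, this has conditional mean at least $cME|\mathbf r|_2^2$.

The fitted values lie in an $\mathcal O$-measurable subspace of dimension at most $s_0$. If $\mathbf P$ projects onto it, then $|\mathbf r|_2^2\ge|\mathbf w|_2^2-|\mathbf P\mathbf w|_2^2$. The vector $\mathbf X^\perp\mathbf u$ lists the coordinates of $\mathbf z_k-\boldsymbol\mu_k$ orthogonal to the $\mathbf e_c$. Lemma 3 therefore gives $E|\mathbf P\mathbf w|_2^2\le\epsilon_KN_k+o(N)$.

Combining the three bounds,
$$I(\theta,\mathbf w;\mathbf X^\perp\mid\mathcal K)\ge\Phi-N_k(C\delta^{-2}K^{-1/2}+\epsilon_K)-o(N).$$
By (S10), (S6) and Lemma 2,
$$\limsup_N D_\tau/N\le G(v\delta^2)+C\delta^{-2}K^{-1/2}+\epsilon_K.$$
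The left side depends on neither $K$ nor $\delta$. Let $K\to\infty$ and then $\delta\downarrow0$. ∎

#### S1.3 Completion of the proof

Lemmas 2 and 4 give $D_R=o(N)$. Let $\mathcal F$ consist of the transcript and the data of the first node, and let $\boldsymbol\beta'$ be an independent posterior draw given $\mathcal F$. Apply (S7) and Lemma 1(a) after round $R$ to the group containing that node, and let $K\to\infty$. This shows that $\boldsymbol\beta$ and $\boldsymbol\beta'$ agree in $o(s)$ blocks on average.

Hence, for every $\mathcal F$-measurable unit vector $\mathbf e$,
$$E(\mathbf e^{\mathrm T}\boldsymbol\beta)^2\le E\|E(\boldsymbol\beta\boldsymbol\beta^{\mathrm T}\mid\mathcal F)\|_F\le\{E(\boldsymbol\beta^{\mathrm T}\boldsymbol\beta')^2\}^{1/2}\to0.\tag{S13}$$
Taking $\mathbf e$ parallel to $\widehat{\boldsymbol\beta}$ gives $|\widehat{\boldsymbol\beta}-\boldsymbol\beta|_2^2\ge V-(\mathbf e^{\mathrm T}\boldsymbol\beta)^2=V-o_p(1)$. Since $V>t^2$, the theorem follows. ∎

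### S2. Proof of Theorem 2

If $t\ge\rho$, use the zero estimate. Otherwise, $\Psi_\gamma>\kappa$ on $[t^2,\rho^2]$. The added noise replaces $G(v)$ by $G(v+\delta)-G(\delta)$. By continuity, we can choose $\delta$ and $\eta<t^2/2$ so that, for the updated density,
$$\Psi_\gamma(V)\ge(1+2\eta)\kappa\quad\text{for }V\in[t^2-2\eta,\rho^2].\tag{S14}$$
If $\gamma<1$, we also require $(1+\eta)\gamma<1$. All estimates below are uniform over $\Theta$.

*Reusing the data.* The number of vectors in $\mathbb L$ with bounded norm, $O(s)$ nonzero entries, and $j$ of them outside a given set of size $O(s)$, is at most
$$\binom pj(CL)^{Cs}\le e^{jL+o(H)}.\tag{S15}$$
We show by induction that, with probability tending to one, $\mathbf b$ has bounded norm and $o(s)$ nonzero entries outside $S=\operatorname{supp}(\boldsymbol\beta)$.

Under this hypothesis, $(\mathbf b,\widehat V)$ lies in a deterministic family of size $e^{o(H)}$. Each concentration bound below fails with probability at most $e^{-cH}$, for any fixed tolerance and any fixed member of that family. By a union bound, we may treat $(\mathbf b,\widehat V)$ as fixed.

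*Screening.* Put $\boldsymbol\Delta=\boldsymbol\beta-\mathbf b$, $V=|\boldsymbol\Delta|_2^2\le\rho^2$ and $S'=S\cup\operatorname{supp}(\mathbf b)$. Hoeffding's inequality gives $\widehat V=V+o(1)$. If the algorithm stops, then $V<t^2$. Otherwise (S14) applies to $V$.

Write $r_i=V^{1/2}Z_i+\varepsilon_i$ and $\mathbf e=\boldsymbol\Delta/V^{1/2}$. Then
$$\boldsymbol\xi=\frac{\sum_iZ_i\psi_{\widehat V}(r_i)}{N\mathcal I(\widehat V)}\,\mathbf e+\hat\sigma(\mathbf I-\mathbf e\mathbf e^{\mathrm T})\mathbf g,\qquad\hat\sigma^2=\frac{\sum_i\psi^2_{\widehat V}(r_i)}{N^2\mathcal I(\widehat V)^2},$$
where $\mathbf g$ is standard normal and independent of the pairs $(Z_i,r_i)$.

When $\widehat V=V$, the score $\psi_V(r_i)=V^{-1/2}E(Z_i\mid r_i)$ is sub-Gaussian. It has second moment $\mathcal I(V)$, and $E\{Z_i\psi_V(r_i)\}=V^{1/2}\mathcal I(V)$. These facts persist, up to $o(1)$, for $\widehat V=V+o(1)$, because the $\chi^2$-divergence between $\mathcal N(0,V)$ and $\mathcal N(0,\widehat V)$ vanishes. Bernstein's inequality and $s=o(N)$ give
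$$|\boldsymbol\xi_{S'}-\boldsymbol\Delta|_2=o(1),\qquad\xi_j=\hat\sigma g_j\ \ (j\notin S'),\qquad\hat\sigma^2=\frac{1+o(1)}{N\mathcal I(V)}.\tag{S16}$$

Given $\hat\sigma$, each $j\notin S'$ enters $U$ independently, with probability at most $e^{-(1+\eta+o(1))\gamma L}$. For every fixed $\epsilon>0$, the binomial tail bound yields
$$|U\setminus S'|\le\max\{pe^{-(1+\eta/2)\gamma L},\ \epsilon s\}.$$
Thus the algorithm does not abort when $\gamma<1$, and $|U\setminus S'|=o(s)$ when $\gamma=1$. Put $\alpha=|U\cap S'|/s$ and $v=|\boldsymbol\Delta-\boldsymbol\Delta_U|_2^2$. By (S16) and the definition of $\lambda$,
$$v\le\lambda^2|S'\setminus U|+o(1)\le(1-\alpha)(1+\eta)\gamma\kappa/G'(V)+o(1).\tag{S17}$$

*The case $\gamma=1$.* A union bound over subsets shows that the $\epsilon s$ largest values of $g_j^2$ sum to at most $C\epsilon H$. Hence $|\boldsymbol\xi_{U\setminus S'}|_2=o(1)$, and the new squared error is $V_+=v+o(1)$. Since $\Psi_1(V)=VG'(V)$, (S14) and (S17) imply
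$$V_+\le V(1+\eta)/(1+2\eta)+o(1).$$

*The case $\gamma<1$.* Define
$$\mathcal L(\mathbf w,v')=\sum_i\log\{f_{v'}(r_i-\mathbf x_i^{\mathrm T}\mathbf w)/f(\varepsilon_i)\}.$$
The summands are uniformly subexponential. To see this, condition on $x=\mathbf x_i^{\mathrm T}(\boldsymbol\Delta-\mathbf w)$. The ratio has mean one. By data processing, its negative moments are at most those of the likelihood ratio of $\mathcal N(-x,\delta+v')$ to $\mathcal N(0,\delta)$. A sufficiently small negative moment is therefore integrable in $x$. Consequently, uniformly over any deterministic family of $e^{o(H)}$ bounded pairs $(\mathbf w,v')$,
$$\mathcal L(\mathbf w,v')/N=-G(|\boldsymbol\Delta-\mathbf w|_2^2)-\mathrm{KL}(f_{|\boldsymbol\Delta-\mathbf w|_2^2}\|f_{v'})+o(1).\tag{S18}$$
The divergence is $o(1)$ when $v'=|\boldsymbol\Delta-\mathbf w|_2^2+o(1)$, again by data processing.

For a candidate $\mathbf w$, put $T=\operatorname{supp}(\mathbf w)\cap S'$, $j=|\mathbf w|_0-|T|$ and $v_T=|\boldsymbol\Delta-\boldsymbol\Delta_T|_2^2$. Given the columns in $\operatorname{supp}(\mathbf w)$, the variable $r_i-\mathbf x_i^{\mathrm T}\boldsymbol\Delta_T$ has density $f_{v_T}$. Hence $\exp\{\mathcal L(\mathbf w,v')-\mathcal L(\boldsymbol\Delta_T,v_T)\}$ has mean one. Markov's inequality and (S15) give, simultaneously for all candidates,
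$$\mathcal L(\mathbf w,v')\le\mathcal L(\boldsymbol\Delta_T,v_T)+jL+o(H).$$
If $\mathbf w$ is feasible, so is the rounded version of $(\boldsymbol\Delta_T,v_T)$. By (S18), rounding changes $\mathcal L$ by $o(H)$. The maximizer therefore satisfies $\eta jL\le o(H)$, so it has $o(s)$ entries outside $S'$.

We may now apply (S18) to the maximizer. Comparing it with the rounded version of $(\boldsymbol\Delta_U,v)$ gives
$$G(V_+)+(1+\eta)\kappa|\widehat{\mathbf w}|_0/s\le G(v)+(1+\eta)\alpha\kappa+o(1).\tag{S19}$$
By (1.2) and (S17), $G(v)\le G(V)-\Psi_\gamma(V)+(1-\alpha)(1+\eta)\kappa+o(1)$. With (S14), this yields
$$G(V_+)\le G(V)-\eta\kappa+o(1).$$

In both cases, the induction hypothesis is preserved and the error decreases by a fixed amount. The algorithm thus stops after a bounded number of iterations, with error below $t$.

*Communication.* An iteration sends $O(mp)$ numbers, and a further $O(Npe^{-(1+\eta/2)\gamma L})$ numbers if $\gamma<1$. Use $(\log p)^{3/2}$ bits for each. By (C1) and (C3), the total is at most $B$ for large $N$.

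By (C2), all these numbers are at most $p^C$ in magnitude with probability tending to one. The rounding errors are then smaller than every power of $1/p$. A density convolved with $\mathcal N(0,\delta)$ satisfies $|\psi_v(x)|\le C(1+|x|)$ for bounded $v$. Rounding therefore changes the criterion by $o(1)$ and the gradient entries by $o(\lambda)$, which affects none of the bounds above. ∎

### S3. Proof of Theorem 3

For (a), repeat Section S1 with no heavy blocks, so that $\alpha=0$, $v=V$ and $a=VG'(V)/\kappa<\gamma$. The statements about heavy blocks become vacuous. Apply (S13) with $\mathbf e$ equal to the normalized indicator of $\widehat S$. Then $\mathbf e^{\mathrm T}\boldsymbol\beta=V^{1/2}|\widehat S\cap S|/s\to0$ in probability.

For (b), take $\delta$ and $\eta$ small enough that $VG'(V)>(1+\eta)\gamma\kappa$ and $G(V)>(1+\eta)\kappa$ after the noise is added. Run one iteration from $\mathbf b=0$, with $\rho^2=V$ and $t^2=V/2$. Since $\lim s\lambda^2<V$, (S16) shows that $U$ contains all but $o(s)$ elements of $S$. Thus $v=o(1)$, and if $\gamma=1$ then $V_+=o(1)$.

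If $\gamma<1$, put $q=(1-|\widehat{\mathbf w}|_0/s)_+$, so that $V_+\ge qV$. Concavity and (S19) give
$$qG(V)\le G(V_+)\le(1+\eta)\kappa q+o(1).$$
Hence $q=o(1)$, and again $V_+=o(1)$.

Let $\widehat S$ index the $s$ entries of $\widehat{\mathbf w}$ that are largest in magnitude. Pair each missed index with a falsely selected one. Each pair contributes at least $V/(2s)$ to $V_+$, so $|S\setminus\widehat S|=o_p(s)$. ∎
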